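\documentclass[letterpaper, 10 pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
A Randomized Barrier Controller Solves the Holonomic Planar Piano Mover's Problem in Expected Time Polylogarithmic in the Inverse Clearance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control barrier functions keep polytopes apart using only convex programs, but they can deadlock in tight spaces.
Uniform noise is a slow remedy, since it can need time of order $\delta^{-2}$ to cross a planar passage of clearance $\delta$.
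We show that noise shaped by the barriers is exponentially faster.
Our controller uses dual separation certificates of nearby polytopes, solves a least-squares problem at each instant, and stores nothing between steps.
Every run satisfies the barrier inequality.
Consider a holonomic polygonal robot, convex or not, in a bounded static polygonal scene that admits a path of clearance $\delta$.
It reaches its goal in expected time polynomial in $\log(1/\delta)$, in the number of facets, and in the ratio of scene size to sensing range.
The controller does not know $\delta$, and no general position is assumed.
The same holds for any fixed number of holonomic polytopic robots in two or three dimensions with at most one rotational degree of freedom in total.
With more rotations the controller still arrives almost surely, but our bound is polynomial in $1/\delta$.
For a sofa with unicycle dynamics the bound grows by a factor $\delta^{-2}$, and this exponent is optimal under a linear barrier inequality.
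\end{abstract}

\section{Introduction}
\subsection{Motivation}
A robot in a tight space has to avoid collisions, and it also has to arrive.
Thirugnanam, Zeng and Sreenath~\cite{tzs} achieved the first goal for polytopes by using duality to write control barrier function (CBF) constraints as a quadratic program (QP).
They moved a sofa around a corner in real time, observed that it deadlocks from various initial states, and suggested adding a planner.
In this paper we ask whether local convex programs can solve the problem without a planner, and how their running time grows as the space becomes tight.

\subsection{Related Work}
\subsubsection{Control Barrier Functions and Deadlocks}
CBF-QPs~\cite{ames} and nonsmooth CBFs (NCBFs)~\cite{glot} enforce safety one instant at a time.
Exact geometry has been treated for polytopes~\cite{tzs,chen1} and for strongly convex regions~\cite{tzs2}.
These results do not guarantee arrival, and CBF-QPs can create stable equilibria away from the goal~\cite{reis}.
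A recent design places a mixed-integer planner above a polytopic CBF and reports that deadlocks caused by the robot's shape remain open~\cite{chen2}.
Feedback laws with convergence proofs typically steer a point or a ball among obstacles of a special form, such as forests of stars~\cite{rk} or separated convex sets~\cite{sawant}.

\subsubsection{Motion through Narrow Passages}
For a fixed number of degrees of freedom, exact algorithms solve the piano mover's problem in polynomial time~\cite{ss,canny}.
They start from a full map and build a global combinatorial structure.
For a rod, the graph of contact curves can be used for this purpose~\cite{sifrony}, and the problem can also be solved online~\cite{cox}.
Online navigation among general obstacles is solved in~\cite{bks} by exploring a grid whose size is polynomial in the inverse clearance $1/\delta$.

Randomized methods avoid these structures.
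Random walks were used to escape local minima in~\cite{bl}, and probabilistic roadmaps have sample bounds that are polynomial in $1/\delta$~\cite{kkl}.
Their poor behavior for small $\delta$ is known as the narrow passage problem~\cite{hsu}.
Rapid mixing of hit-and-run in a nonconvex free space has been proved when that space is a well-behaved image of a convex set~\cite{abbasi}.

The closest method to ours is the Dikin walk of Kannan and Narayanan~\cite{kn}, which samples a \emph{convex} polytope with steps shaped by a barrier.
We borrow its ellipsoids and its Metropolis filter.
Our stationary density contains the determinant from Vaidya's volumetric barrier~\cite{vaidya}, which we use to attract the robot to tight places.
Our step length is modeled on Smale's $\gamma$~\cite{smale}.
Covers of algebraic sets by polylogarithmically many charts appear in~\cite{fy,bn}, and bounding hitting times by volume and resistance goes back to~\cite{chandra}.
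To our knowledge, no local controller based on convex programs was known to solve the planar problem in time polylogarithmic in $1/\delta$.

\subsection{Contributions}
We prove the following for rigid polytopic robots in bounded scenes with static obstacles.
\begin{itemize}
\item We give a randomized controller that follows the solution of a least-squares problem built from nearby obstacles. It needs no map and keeps no history, and every run satisfies the NCBF inequality.
\item For holonomic systems of fixed dimension with at most one rotational degree of freedom, its expected arrival time is polynomial in $\log(1/\delta)$, the number of facets, and the inverse sensing range (Thm.~\ref{thm:main}). This covers the whole planar piano mover's problem. With more rotations, the exponent of $1/\delta$ in our bound does not depend on the number of translational degrees of freedom.
\item For a planar sofa with the unicycle dynamics of~\cite{tzs}, the dependence on the clearance is $\delta^{-2}\log^8(e/\delta)$ (Thm.~\ref{thm:uni}). Under a linear NCBF inequality, the exponent $2$ cannot be improved even with a full map (Thm.~\ref{thm:lower}).
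\end{itemize}

\section{Background}
\label{sec:background}
We consider finitely many rigid bodies in $\R^l$, $l\in\{2,3\}$.
Each is a finite union of convex polytopes with non-empty interiors, and some are static.
The state is $x=(p,\theta)\in\R^m\times\T^k$, where $\T=\R/2\pi\mathbb{Z}$.
The vector $p$ lists the reference points of the moving bodies.
The vector $\theta$ has one angle for each body that turns about an axis of fixed direction, and three Euler angles for each body that turns freely in space.
If nothing turns we add an unused angle, so $k\ge1$.
One planar robot has $(m,k)=(2,1)$.
Until Sec.~\ref{sec:sofa} the dynamics are holonomic:
\begin{equation}\label{eq:dyn}
\dot x=u,\qquad \|u\|\le1 .
\end{equation}

A \emph{pair} consists of two polytopes from different bodies that are not both static.
A state is free if the two polytopes of every pair are disjoint.
Let $\cS$ be the connected component of the free states that contains the initial state $x_0$, and let $x_g$ be the goal.
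We assume that $\cS$ is bounded.
We choose the unit of length so that $\|p\|\le1$ on $\cS$ and each polytope lies within distance $1$ of its reference point, which is the origin for a static body.

\subsection{Dual Certificates for Polytopes}
Let pair $i$ consist of $P=\{z:Az\le b\}$ and $P'=\{z:A'z\le b'\}$ at state $x$.
Its gap in a direction $\nu\in\R^l$ is
\begin{align*}
G^i(\nu)&=\min_{z\in P,\,z'\in P'}\nu^T(z-z')\\
&=\max_{\lambda,\lambda'\ge0}\{-\lambda b-\lambda'b' : \lambda'A'=-\lambda A=\nu^T\},
\end{align*}
and its distance is $d^i=\max_{\|\nu\|\le1}G^i(\nu)$.
Up to normalization, this is the dual program of~\cite{tzs}.

We restrict the dual to finitely many directions, as in the separating axis test~\cite{obb}.
Let $\mathcal{D}$ consist of the coordinate axes and the unit edge directions of $P$ and $P'$.
The \emph{candidates} are the vectors $\pm e^\perp$ if $l=2$ and the vectors $e\times e'$ if $l=3$, where $e,e'\in\mathcal{D}$.
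Each candidate $\nu$ and each choice of vertices $z$ of $P$ and $z'$ of $P'$ give a function
\begin{equation}\label{eq:phi}
\phi_j(x)=\kappa\,\nu^T(z-z')=a_j(\theta)p+b_j(\theta).
\end{equation}
Here $a_j,b_j$ are trigonometric polynomials of degree at most $3$ in each angle.
We fix the constant $\kappa\in(0,1]$ so that $|\phi_j|\le1$ and $\|\nabla\phi_j\|\le1$ whenever $\|p\|\le2$.
Let $n$ be the number of functions~\eqref{eq:phi} over all pairs.
It is polynomial in the number of facets.
The barrier of pair $i$ is
\begin{equation}\label{eq:h}
h^i(x)=\kappa\max_{\text{candidates }\nu}G^i(\nu),
\end{equation}
which is a maximum of minima of the functions $\phi_j$ of that pair.

\begin{lemma}\label{lem:dist}
Let $\|p\|\le2$.
If $d^i=0$ then $h^i\le0$.
If $d^i>0$ then $h^i\le\kappa d^i$, and
\[
h^i\ge \frac{\kappa d^i}{\sqrt2}\ \text{ if } l=2,\qquad
h^i\ge \frac{\kappa (d^i)^2}{256\,n}\ \text{ if } l=3 .
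\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dist}.
\end{proof}

Thus the barriers describe the free states without any over-approximation.

\subsection{Nonsmooth Control Barrier Functions}
A Lipschitz motion satisfies the \emph{NCBF inequality} with rate $\alpha>0$ if, for all pairs $i$,
\begin{equation}\label{eq:ncbf}
\dot h^i\ge-\alpha h^i\quad\text{for almost all }t .
\end{equation}
Then $h^i(t)\ge e^{-\alpha t}h^i(0)$, so a motion that starts in $\cS$ stays there~\cite{glot}.
We design for $\alpha=1$.
Other rates and speed limits are obtained by slowing time by a constant factor.

Fix a sensing parameter $\rho\in(0,1]$ and put
\[
h(x)=\min\{\rho,\ \min_i h^i(x)\},\quad \cS_\eta=\{x\in\cS:h(x)\ge\eta\}.
\]
For $0<\delta\le\rho$, a \emph{$\delta$-path} is a path from $x_0$ to $x_g$ in $\cS_\delta$.
By Lem.~\ref{lem:dist}, in the plane this notion of clearance is the Euclidean one up to a constant factor.
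In space the two are polynomially related, which is enough for bounds in $\log(1/\delta)$.

\subsection{Trigonometric Polynomials}
Let $f$ be a real trigonometric polynomial of degree at most $d=6(m+1)$ in each of $k$ variables, and let $N=2dk$.
For $0<a\le1$ put
\[
\|f\|_a=\max_{\|\xi\|_\infty\le a}|f(\xi)|,\qquad
[f]_a=\max_{|\beta|\le N}a^{|\beta|}|\partial^\beta f(0)| .
\]
The symbol $\partial$ alone denotes any first-order partial derivative.

\begin{lemma}\label{lem:trig}
There is $C=C(m,k)$ such that
\[
a\|\partial f\|_a\le C\|f\|_a,\qquad C^{-1}[f]_a\le\|f\|_a\le C[f]_a .
\]
\end{lemma}
\begin{proof}
Fix all variables except one, say $\xi_1$, and let $u=\tan(\xi_1/2)$.
Then $(1+u^2)^df$ is a polynomial of degree at most $2d$ in $u$, and Markov's inequality for polynomials gives the first bound.
Iterating it gives $[f]_a\le C\|f\|_a$.
The expression $[f]_1$ is a norm on this finite-dimensional space of functions.
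Hence all derivatives of order $N$ are bounded everywhere by $C[f]_1\le Ca^{-N}[f]_a$.
Taylor's formula now gives the last bound.
\end{proof}

The first bound also holds for vector-valued $f$, with the same constant, by taking inner products with unit vectors.

\begin{remark}
Below, $C$ and $c$ are positive constants that depend only on $m$ and $k$ and may change from line to line.
We write $A\lesssim B$ for $A\le(2n/\rho)^CB$, and $A\approx B$ for $A\lesssim B\lesssim A$.
These symbols never hide a dependence on the clearance or on the shapes of the polytopes.
\end{remark}

\section{A Barrier Walk for Polytopes}
\label{sec:walk}
We first explain why ordinary noise is slow.
We then construct steps that adapt to the free space, and a density that gives narrow passages their share of the time.

\subsection{Uniform Noise}
\label{sec:uniform}
In the \emph{slot scene}, a square robot of side $2\ell$ is centered at its reference point.
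Two rooms are joined by a corridor along the $p_1$-axis, centered at the origin, of length $10\ell$ and width $2\ell+2\delta$.
Here $\ell$ is a small constant and $\delta\ll\ell$.
While the robot is in the corridor with $|p_1|\le3\ell$, its distances to the two walls are
\begin{equation}\label{eq:slot}
d^\pm=\delta\mp p_2-\ell\,(|\cos\theta|+|\sin\theta|-1).
\end{equation}
So $|p_2|<\delta$, and $\theta$ is within $C\delta$ of a multiple of $\pi/2$.
These states have volume at most $C\delta^2$.

Suppose that a random motion obeys~\eqref{eq:dyn} and that its state has density at most $B$ at every time.
Up to time $T$, it spends expected time at most $CB\delta^2T$ in these states.
A crossing takes time at least $6\ell$, so its probability is at most $CB\delta^2T$.
A fast method must therefore concentrate its density in the corridor, although it does not know where the corridor is.

\subsection{Least-Squares Formulation}
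For $x=(p,\theta)\in\cS$ and a function $\phi_j$ of pair $i$, define the slack
\[
s_j(x)=|\phi_j(x)|+h^i(x).
\]
Let $\cJ(x)$ index the functions of the nearby pairs, which are those with $h^i(x)<\rho$.
Then $s_j(x)\ge h(x)$ for all $j$, and $s_j(x)\ge\rho$ for $j\notin\cJ(x)$.

For a turn $\xi\in\R^k$ and a translation $v\in\R^m$, collect the relative changes of the certificates in the vector
\[
y_x(\xi,v)=\left(\Big(\frac{\phi_j(p+v,\theta+\xi)-\phi_j(x)}{s_j(x)}\Big)_{j\in\cJ(x)},\ \frac v\rho\right).
\]
By~\eqref{eq:phi}, it has the affine form $Y_x(\xi)v+y_x(\xi,0)$.
The translation that best compensates for the turn is the solution $v_x^*(\xi)$ of the QP
\begin{equation}\label{eq:qp}
E_x(\xi)=\min_{v\in\R^m}\|y_x(\xi,v)\|^2 .
\end{equation}
With $H_x=Y_x^TY_x\succ0$, we have
\begin{equation}\label{eq:pyth}
\|y_x(\xi,v)\|^2=E_x(\xi)+\|v-v_x^*(\xi)\|^2_{H_x(\xi)} .
\end{equation}

It remains to decide how far to turn.
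Define
\[
M_x(\xi)=\begin{bmatrix}Y_x(\xi)&y_x(\xi,0)\\0&1\end{bmatrix},\qquad
\Delta_x=\det(M_x^TM_x).
\]
Then $\Delta_x=(1+E_x)\det H_x$, and $\Delta_x$ is a positive trigonometric polynomial of degree at most $d$.
The \emph{turning range} $r(x)$ is given by
\begin{equation}\label{eq:r}
\frac1{r(x)}=\max\left\{\frac1\rho,\ \max_{1\le|\beta|\le N}\left|\frac{\partial^\beta\Delta_x(0)}{\Delta_x(0)}\right|^{1/|\beta|}\right\}.
\end{equation}
Lem.~\ref{lem:trig} yields two properties.
\begin{itemize}
\item[(R1)] $\Delta_x(\xi)\le C\Delta_x(0)$ for $\|\xi\|_\infty\le r(x)$.
\item[(R2)] If $a\le1$ and $\Delta_x(\xi)\lesssim\Delta_x(0)$ for $\|\xi\|_\infty\le a$, then $r(x)\gtrsim a$.
\end{itemize}

For $0<\epsilon\le1$, let $\cN_\epsilon(x)$ be the open set of states $(p+v,\theta+\xi)$ with
\begin{equation}\label{eq:cell}
\|\xi\|_\infty<\epsilon\, r(x),\qquad \|v-v_x^*(\xi)\|_{H_x(\xi)}<\epsilon .
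\end{equation}
The \emph{step} from $x$ to such a state has two parts.
For $t\in[0,1]$ the robot follows $(p+v_x^*(t\xi),\theta+t\xi)$, so it turns while solving~\eqref{eq:qp}.
For $t\in[1,2]$ it translates at constant velocity to $p+v$.

\begin{lemma}\label{lem:step}
There are constants $C_0\ge1$ and $0<\sigma\le1/(12C_0)$, depending only on $m$ and $k$, such that the following hold along every step from $x\in\cS$ to a state in $\cN_\epsilon(x)$ with $\epsilon\le\sigma$.
\begin{itemize}
\item[(a)] $\|\dot x\|\le C_0\epsilon\rho$, and $|\dot\phi_j|\le C_0\epsilon\, s_j(x)$ for all $j$.
\item[(b)] Each $h^i$ and each $s_j$ stays within a factor $2$ of its value at $x$, and $|\dot h^i|\le h^i$ for almost all $t$.
\item[(c)] $\Delta_x(\xi)$ and $\det H_x(\xi)$ are within a factor $C$ of $\Delta_x(0)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $r=r(x)$.
Let $W(\xi)$ be the exterior product of the columns of $M_x(\xi)$, so that $\|W\|^2=\Delta_x$.
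By (R1) and Lem.~\ref{lem:trig}, $\|\partial W\|\le C\|W(0)\|/r$ for $\|\xi\|_\infty\le r$.
Hence $\|W\|\ge\|W(0)\|/2$ for $\|\xi\|_\infty\le cr$.

Let $\Pi(\xi)$ be the orthogonal projector onto the range of $M_x(\xi)$.
For every vector $u$,
\[
u^T(I-\Pi)u=\|u\wedge W\|^2/\|W\|^2 .
\]
Therefore $\|\partial\Pi\|\le2\|\partial W\|/\|W\|\le C/r$ for $\|\xi\|_\infty\le cr$.
Let $e_0$ be the last coordinate vector.
Since $y_x(0,0)=0$, we have $\Pi(0)e_0=e_0$.
After decreasing $c$, we may assume $e_0^T\Pi e_0\ge1/2$.

The optimal residual $y^*(\xi)$ of~\eqref{eq:qp} gives the shortest vector in the range of $M_x(\xi)$ whose last entry is $1$.
Thus
\begin{equation}\label{eq:proj}
(y^*,1)=\frac{\Pi e_0}{e_0^T\Pi e_0}.
\end{equation}
It follows that $\|\partial y^*\|\le C/r$ and $1+E_x\le2$.
This proves (c) for $\sigma\le c$.

It also shows that the vector $y_x$ moves at speed at most $C\epsilon$ during the turn.
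During the translation its speed is at most $\epsilon$, by~\eqref{eq:cell}.
Together with $r\le\rho$, this gives the bounds in (a) for $\dot x$ and for $j\in\cJ(x)$.
For small $\sigma$ the step stays in $\|p\|\le2$.
The bound for the other $j$ then follows from $\|\nabla\phi_j\|\le1$ and $s_j(x)\ge\rho$.

For (b), choose $\sigma\le1/(12C_0)$.
By (a), each $\phi_j$ of pair $i$ changes by at most $(|\phi_j(x)|+h^i(x))/6$.
The maps $z\mapsto z\pm(|z|+h^i(x))/6$ are increasing, so they commute with maxima and minima.
Hence $h^i$ changes by at most $h^i(x)/3$, and $s_j$ by at most $s_j(x)/2$.
At almost every time there is a function $\phi_j$ of pair $i$ with $\phi_j=h^i$ and $\dot\phi_j=\dot h^i$.
Its current slack is $2h^i$, so $|\dot h^i|\le s_j(x)/12\le h^i/3$.
\end{proof}

Every step is therefore safe, without a collision check.
We use the density
\begin{equation}\label{eq:mu}
\mu(x)=\frac{\sqrt{\Delta_x(0)}}{r(x)^k},
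\end{equation}
and write $\mu(U)$ for its integral over a set $U$.
By Lem.~\ref{lem:step}(c), the volume of $\cN_\epsilon(x)$ is $\approx\epsilon^{m+k}/\mu(x)$ for $\epsilon\le\sigma$.
The next lemma shows that nearby states have comparable neighborhoods, however thin and curved these are.

\begin{lemma}\label{lem:double}
\mbox{}
\begin{itemize}
\item[(a)] If $x'\in\cN_\sigma(x)$, then $r(x')\approx r(x)$ and $\mu(x')\approx\mu(x)$.
In particular, $\mu(\cN_\epsilon(x))\approx\epsilon^{m+k}$ for $\epsilon\le\sigma$.
\item[(b)] There is $K$ with $1\le K\lesssim1$ such that, if $K\epsilon\le\sigma$ and $x',x''\in\cN_\epsilon(x)$, then $x''\in\cN_{K\epsilon}(x')$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\vartheta\in\T^k$, consider the quadratic form
\begin{equation}\label{eq:form}
\tau^2+\|z\|^2+\sum_{j=1}^n\frac{(a_j(\vartheta)z+\tau b_j(\vartheta))^2}{s_j(x)^2}
\end{equation}
in $(z,\tau)\in\R^{m+1}$, and let $\bar\Delta_x(\vartheta)$ be its determinant.
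Substitute $\vartheta=\theta+\xi$ and $z=v+\tau p$, which does not change the determinant.
The form is then $\approx\|M_x(\xi)(v,\tau)\|^2$, because $\|p\|\le1$, $|\phi_j(x)|\le s_j(x)$, and the rows with $j\notin\cJ(x)$ have norm at most $C/\rho$.
Hence
\begin{equation}\label{eq:compare}
\Delta_x(\xi)\approx\bar\Delta_x(\theta+\xi)\quad\text{for all }\xi .
\end{equation}

Let $x'\in\cN_\sigma(x)$ have angle $\theta+\xi'$.
The form~\eqref{eq:form} depends on $x$ only through the slacks, so $\bar\Delta_{x'}\approx\bar\Delta_x$ by Lem.~\ref{lem:step}(b).
Therefore $\Delta_{x'}(\xi)\approx\Delta_x(\xi'+\xi)$ for all $\xi$.
By Lem.~\ref{lem:step}(c), $\Delta_{x'}(0)\approx\Delta_x(0)$.

Since $\|\xi'\|_\infty\le r(x)/2$, (R1) at $x$ gives $\Delta_{x'}(\xi)\lesssim\Delta_{x'}(0)$ for $\|\xi\|_\infty\le r(x)/2$.
So $r(x')\gtrsim r(x)$ by (R2).
If $r(x')>r(x)$, then $\|\xi'\|_\infty\le r(x')/2$, and the same argument with $x$ and $x'$ exchanged gives $r(x)\gtrsim r(x')$.
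This proves (a).

For (b), write $x''=x'+(v,\xi)$ with $\|\xi\|_\infty<2\epsilon r(x)\lesssim\epsilon r(x')$.
Lem.~\ref{lem:step} gives $\|v\|\le C\epsilon\rho$ and $|\phi_j(x'')-\phi_j(x')|\le C\epsilon s_j(x')$ for all $j$.
So $\|y_{x'}(\xi,v)\|\lesssim\epsilon$.
By~\eqref{eq:pyth}, $\|v-v^*_{x'}(\xi)\|_{H_{x'}(\xi)}\lesssim\epsilon$.
\end{proof}

Thus $\mu$ counts neighborhoods.
The key estimate is that, for $k=1$, there are only polylogarithmically many.

\begin{lemma}\label{lem:volume}
Let $0<\eta\le1$ and $\Lambda=\log(e/\eta)$.
\begin{itemize}
\item[(a)] For each $\theta$, the integral of $\sqrt{\Delta_{(p,\theta)}(0)}$ over $\{p:(p,\theta)\in\cS_\eta\}$ is $\lesssim\Lambda^m$.
\item[(b)] $r(x)\gtrsim\eta$ on $\cS_\eta$.
\item[(c)] $\mu(\cS_\eta)\lesssim\eta^{1-k}\Lambda^{m+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a) only, add the coordinates of $p$ to the functions $\phi_j$.
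On $\cS_\eta$, the Cauchy--Binet formula applied to $\Delta_x(0)=\det H_x(0)$ gives
\[
\sqrt{\Delta_x(0)}\lesssim\sum_{|I|=m}\frac{|\det a_I(\theta)|}{\prod_{j\in I}(|\phi_j(x)|+\eta)},
\]
where $a_I$ has rows $a_j$, $j\in I$.
In each non-zero term, change variables from $p$ to $(\phi_j)_{j\in I}\in[-1,1]^m$.
The Jacobian cancels the numerator, so the integral is at most $(2\Lambda)^m$.
The number of terms is $\lesssim1$.

For (b), changing $\vartheta$ by at most $\eta$ changes each weighted row of~\eqref{eq:form} by at most $C$ in norm, since $s_j\ge\eta$.
The form dominates $\tau^2+\|z\|^2$, so its determinant grows by a factor $\lesssim1$.
Now use~\eqref{eq:compare} and (R2).

For (c), the Cauchy--Binet formula gives
\begin{equation}\label{eq:minors}
\bar\Delta_x(\vartheta)=\sum_Jc_J(x)D_J(\vartheta)^2,\qquad c_J(x)>0 .
\end{equation}
The $D_J$ are the maximal minors of the matrix with rows $(a_j,b_j)$ stacked on the identity.
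They are trigonometric polynomials of degree at most $d$, their number is $\lesssim1$, and they do not depend on $x$.

Let $\mathcal{F}$ consist of the $D_J$ and their partial derivatives of order less than $N$.
Let $R(\theta)$ be the largest $a\in[0,1]$ such that $a|\partial f(\theta)|\le|f(\theta)|$ for all $f\in\mathcal{F}$ and all $\partial$.
If $a=R(\theta)>0$, then $a^{|\beta|}|\partial^\beta D_J(\theta)|\le|D_J(\theta)|$ for $|\beta|\le N$.
By Lem.~\ref{lem:trig}, $|D_J(\theta+\xi)|\le C|D_J(\theta)|$ for $\|\xi\|_\infty\le a$.
So \eqref{eq:minors}, \eqref{eq:compare} and (R2) give $r(x)\gtrsim R(\theta)$.

We next show that $R$ is rarely small.
Restrict $f\in\mathcal{F}$ to a coordinate circle, parametrized by a complex number $\zeta$ with $|\zeta|=1$.
Either $f$ vanishes identically there, or it is $\zeta^{-d}$ times a polynomial with at most $2d$ roots $\zeta'$.
In the second case its derivative along the circle satisfies
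\[
|\partial f|/|f|\le d+\sum_{\zeta'}|\zeta-\zeta'|^{-1}.
\]
In both cases $\{a|\partial f|>|f|\}$ has length at most $Ca$ on the circle.
By Fubini's theorem and a union bound, $\{R<a\}$ has volume $\lesssim a$.
Summing over dyadic values of $a$ between $\eta$ and $1$ gives
\[
\int_{\T^k}\max\{\eta,R(\theta)\}^{-k}\,d\theta\lesssim\eta^{1-k}\Lambda .
\]
Combining this with (a) and (b) proves (c).
\end{proof}

\subsection{The Controller}
For an exponent $\gamma\ge k-1$, define
\begin{equation}\label{eq:pi}
\pi(x)=w(h(x))\,\mu(x),\qquad w(h)=\frac{h^\gamma}{\log^{m+3}(e/h)} .
\end{equation}
The factor $w$ keeps the total mass finite.
At state $x$, the controller performs the following \emph{round}.
\begin{enumerate}
\item If $x_g\in\cN_\sigma(x)$, step to $x_g$ and stop.
\item Otherwise, draw $\xi$ uniformly from the cube and then $v$ uniformly from the ellipsoid in~\eqref{eq:cell}, with $\epsilon=\sigma$. Let $x'=(p+v,\theta+\xi)$.
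\item Step to $x'$ with the Metropolis--Hastings probability~\cite{hastings}
\[
\min\left\{1,\ \frac{\pi(x')q(x',x)}{\pi(x)q(x,x')}\right\},
\]
and otherwise wait at $x$ for two time units.
\end{enumerate}
Here $q(x,\cdot)$ is the density of $x'$.
It vanishes outside $\cN_\sigma(x)$, and inside it
\begin{equation}\label{eq:q}
q(x,x')=\frac{\sqrt{\det H_x(\xi)}}{(2\sigma r(x))^k\,\sigma^m\,\omega_m}\approx\mu(x),
\end{equation}
where $\omega_m$ is the volume of the unit ball in $\R^m$.

\begin{remark}
A round uses only $x$, $x_g$, and the polytopes of the pairs with $h^i(x)<2\rho$.
By Lem.~\ref{lem:step}(b), these include all pairs that are nearby at $x'$.
Nothing is stored from one round to the next, and neither $n$ nor $\delta$ is used.
\end{remark}

\begin{theorem}\label{thm:main}
In the setting of Sec.~\ref{sec:background}, run the controller with $\gamma=k-1$.
Every run obeys~\eqref{eq:dyn} and satisfies~\eqref{eq:ncbf} with $\alpha=1$.
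Suppose that a $\delta$-path exists, and let $T$ be the time of arrival at $x_g$.
If $k=1$, then
\[
\E[T]\le(2n/\rho)^{C}\log^{2m+4}(e/\delta).
\]
If $k\ge2$ and the projection of the path to $\T^k$ has length $\Theta$, then
\[
\E[T]\le(2n/\rho)^{C}(1+\Theta)\,\delta^{-k}\log^{2m+3}(e/\delta).
\]
The constant $C$ depends only on $m$ and $k$.
In particular, every goal in $\cS$ is reached almost surely.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The case $k=1$ includes any planar rigid body, a spatial body that translates and turns about the vertical, and any fixed number of translating bodies of which one may also turn in this way.
Obstacles may overlap and facets may be parallel.
\end{remark}

\section{The Moving Sofa Example}
\label{sec:sofa}
\subsection{Setup}
We now take one planar robot, so $(m,k)=(2,1)$, with the unicycle dynamics
\begin{equation}\label{eq:uni}
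\dot p=u_1(\cos\theta,\sin\theta),\quad\dot\theta=u_2,\quad|u_1|,|u_2|\le1 .
\end{equation}
Up to a shift of $\theta$ and the values of the input bounds, this is the sofa of~\cite{tzs}.
The robot and the obstacles are arbitrary unions of polygons, as in Sec.~\ref{sec:background}.
A $\delta$-path need not satisfy~\eqref{eq:uni}.

We run the controller with $\gamma=2$ and realize each step by small parking maneuvers, following the approach of~\cite{laumond}.
For a step from $x$, put $a=h(x)/32$.
The step has length at most $1$.
Cut it into $\lceil a^{-2}\rceil$ arcs of length at most $a^2$.
Suppose that an arc moves the robot forward by $z_1$ and leftward by $z_2$, in the frame at its start, and turns it by $z_3$.
Replace the arc by five motions, each at speed $a$:
turn by $a$, drive $z_2/\sin a$, turn by $-a$, drive $z_1-z_2\cot a$, and turn by $z_3$.

\subsection{Results}
\subsubsection{Safety and arrival}
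\begin{theorem}\label{thm:uni}
Every run of this controller obeys~\eqref{eq:uni} and satisfies~\eqref{eq:ncbf} with $\alpha=1$.
If a $\delta$-path exists, then
\[
\E[T]\le(2n/\rho)^C\,\delta^{-2}\log^8(e/\delta)
\]
for an absolute constant $C$.
\end{theorem}
\begin{proof}
The five motions end exactly at the end of the arc, and their total length is at most $7a$.
On the original step, $h^i\ge h(x)/2=16a$ by Lem.~\ref{lem:step}(b).
The barriers are $1$-Lipschitz, so during the maneuver $h^i\ge9a$ and $|\dot h^i|\le a$.
This proves~\eqref{eq:ncbf}.
Each arc takes time at most $7$, so a round at $x$ takes time at most $Ch(x)^{-2}$.
Lem.~\ref{lem:hit} in Appendix~\ref{app:main}, with $k=1$ and $m=\gamma=2$, gives the bound.
\end{proof}

\subsubsection{Optimality}
The following bounds apply to every motion, including those planned with a full map.

\begin{theorem}\label{thm:lower}
Fix $\alpha>0$.
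In the slot scene with $\delta$ small enough, each of the following holds for some start and goal joined by a path of Euclidean clearance $\delta$.
\begin{itemize}
\item[(a)] Every motion satisfying~\eqref{eq:ncbf} takes time at least $(c/\alpha)\log(1/\delta)$.
\item[(b)] Every motion satisfying~\eqref{eq:ncbf} and~\eqref{eq:uni} takes time at least $c/(\alpha\delta^2)$.
\end{itemize}
\end{theorem}
\begin{proof}
Where~\eqref{eq:slot} holds, the barriers of the two walls equal $\kappa d^\pm$, and $0<d^\pm<2\delta$.
For (a), put the start and the goal in the middle of different rooms.
A wall barrier must fall from at least $c$ to less than $2\delta$, and~\eqref{eq:ncbf} gives the bound.

For (b), start at $p=0$ with $\theta=\pi/2$, and put the goal at $p=(2\ell,0)$ with the same angle.
Let $T'$ be the first time at which $|p_1|=2\ell$.
Until then $\theta$ stays within $C\delta$ of $\pi/2$, so $|\dot p_1|\le C\delta|\dot p_2|$.
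By~\eqref{eq:ncbf}, each $d^\pm$ decreases at a rate of at most $2\alpha\delta$.
Its total variation is therefore at most $2\delta+4\alpha\delta T'$.
The same bound holds for $p_2=(d^--d^+)/2$.
Hence $2\ell\le C\delta^2(1+\alpha T')$.
\end{proof}

For both planar models, then, the worst-case dependence on $\delta$ is within a polylogarithmic factor of what a full map allows.

\subsection{Discussions}
\subsubsection{Computation}
The QP~\eqref{eq:qp} has $m$ unknowns and no constraints.
For the sofa it is a $2\times2$ linear system.
For fixed $m$ and $k$, evaluating \eqref{eq:qp}, \eqref{eq:r} and~\eqref{eq:pi} takes a number of operations linear in the number of nearby functions $\phi_j$.
No polynomial roots or contact graphs are computed.

\subsubsection{Comparison with exact planning}
Exact planners already depend only logarithmically on the precision of the input~\cite{ss,canny}, and we do not improve their running times.
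Thm.~\ref{thm:main} shows that a local controller based on least squares can have the same kind of dependence.
Our constants are large and unoptimized, the geometry of nearby polytopes is assumed to be known exactly, and we report no simulations.

\subsubsection{Several rotations}
We do not obtain a polylogarithmic bound for $k\ge2$, which includes a body that turns freely in space.
The loss occurs in Lem.~\ref{lem:volume}(c).
For $k=1$ the minors $D_J$ vanish at isolated angles, and a step can shrink geometrically as it approaches one.
For $k\ge2$ they vanish on hypersurfaces, and the cubes in~\eqref{eq:cell} cannot stretch along these.

\section{Conclusion}
We have shown that dual certificates for polytopes can guide a robot as well as keep it safe.
With at most one rotational degree of freedom, random least-squares steps take a holonomic system of fixed dimension to its goal in expected time polylogarithmic in the inverse clearance.
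For the unicycle sofa, they attain the best exponent of the clearance that a linear barrier inequality permits.
It remains open whether convex programs alone give a polylogarithmic bound for free rotation in space.

\appendices
\section{Proof of Lem.~\ref{lem:dist}}
\label{app:dist}
We drop the index $i$.
Candidates have norm at most $1$, so $h\le\kappa d$.
It remains to prove the lower bounds when $d>0$.

Let $Q=P-P'$, so that $G(\nu)=\min_{z\in Q}\nu^Tz$.
Every edge of $Q$ is parallel to an element of $\mathcal{D}$.
Hence $G$ is linear on each cone cut out by the hyperplanes orthogonal to the elements of $\mathcal{D}$, and each such cone lies in an orthant.
Write the optimal unit direction as a non-negative combination of the unit extreme rays of its cone.
The $1$-norm is additive on an orthant, so the coefficients sum to at most $\sqrt l$.
Some unit extreme ray $\nu_0$ therefore has $G(\nu_0)\ge d/\sqrt l$.
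If $l=2$, this ray is a candidate and we are done.

Let $l=3$, and choose $e\in\mathcal{D}$ orthogonal to $\nu_0$.
Put $b=d/(32n)$, which is less than $1/2$.
Call a direction $\pm e\times e'$, with $e'\in\mathcal{D}$, \emph{good} if $\|e\times e'\|\ge b$.
Consider the two coordinate axes on which $e$ has its smallest components in absolute value.
Their cross products with $e$ have norm at least $1/\sqrt2$ and make an angle between $60^\circ$ and $120^\circ$.
So consecutive good directions in the plane orthogonal to $e$ are at most $120^\circ$ apart.
Hence $\nu_0=t_1\nu_1+t_2\nu_2$ for consecutive good unit directions $\nu_1,\nu_2$, with $t_1,t_2\ge0$ and $t_1+t_2\le2$.

Project $Q$ onto that plane.
We can choose vertices $z_1,z_2$ of the projection that minimize $\nu_1^Tz$ and $\nu_2^Tz$ and are joined by edges whose inner normals lie strictly between $\nu_1$ and $\nu_2$.
These edges are covered by images of edges of $Q$ whose directions $e'$ satisfy $\|e\times e'\|<b$.
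The polytope $Q$ has at most $n$ edges, each of length at most $4$, so $\|z_1-z_2\|\le4nb=d/8$.
Thus
\[
d/\sqrt3\le\nu_0^Tz_1\le t_1G(\nu_1)+t_2G(\nu_2)+d/4 .
\]
One of $G(\nu_1),G(\nu_2)$ is therefore at least $d/8$.
There is a candidate of norm at least $b$ in that direction, so $h\ge\kappa bd/8$. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
The input bound and~\eqref{eq:ncbf} follow from Lem.~\ref{lem:step}.
Every round takes two time units, so the bounds on $\E[T]$ are the case $\gamma=k-1$ of the next lemma.
Since $\cS$ is open and connected, every goal in $\cS$ has a $\delta$-path of finite length for some $\delta>0$.

Put $\Lambda=\log(e/\delta)$ and
\[
\bar L=\begin{cases}\Lambda^{m+1}&\text{if }k=1,\\ (1+\Theta)\Lambda^m/\delta&\text{if }k\ge2.\end{cases}
\]

\begin{lemma}\label{lem:hit}
Let $k-1\le\gamma\le k+1$.
Suppose that a round at $x$ takes time at most $g(x)=Ch(x)^{k-1-\gamma}$, and that a $\delta$-path exists.
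Then $\E[T]\lesssim\bar L/w(\delta)$.
\end{lemma}

The proof has four parts.
We bound the total mass, cover the path by a short chain of neighborhoods, bound the resistance of that chain, and deduce the hitting time.

\subsubsection{Total mass}
Split $\cS$ into the shells $\{e^{-a}<h\le e^{1-a}\}$ for $a=1,2,\dots$.
On shell $a$ we have $g\,w(h)\le Ce^{-a(k-1)}a^{-(m+3)}$.
By Lem.~\ref{lem:volume}(c),
\begin{equation}\label{eq:mass}
\int_\cS g\,\pi\,dx\lesssim\sum_{a\ge1}a^{-2}\lesssim1 .
\end{equation}
In particular, $\pi$ has finite mass.

Let $\mathsf{P}$ be the transition operator of items 2 and 3 of a round.
It is self-adjoint for the inner product $\langle\cdot,\cdot\rangle$ of $L^2(\pi\,dx)$.
For bounded $\psi$, its Dirichlet form $\mathcal{E}(\psi)=\langle\psi,\psi-\mathsf{P}\psi\rangle$ is
\[
\mathcal{E}(\psi)=\frac12\iint F(x,x')\,(\psi(x)-\psi(x'))^2\,dx\,dx',
\]
where $F(x,x')=\min\{\pi(x)q(x,x'),\,\pi(x')q(x',x)\}$.
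The controller takes its last step when the chain enters $\cG=\{x:x_g\in\cN_\sigma(x)\}$.

If $x$ and $x'$ lie in one set $\cN_{\sigma/K}(z)$, then by Lem.~\ref{lem:double}(b) each can be proposed from the other.
Lem.~\ref{lem:step}(b), Lem.~\ref{lem:double}(a) and~\eqref{eq:q} then give
\begin{equation}\label{eq:flux}
F(x,x')\approx w(h(z))\,\mu(x)\mu(x').
\end{equation}
Fix $\epsilon=\sigma/K^4$, so that $\epsilon\approx1$.
Taking $z=x$ in~\eqref{eq:flux} shows that
\begin{equation}\label{eq:minor}
\mathsf{P}(x,dx')\gtrsim\mu(x')\,dx'\quad\text{on }\cN_\epsilon(x).
\end{equation}

\subsubsection{A short chain}
Let $y\in\cN_\sigma(x_0)$.
Reversing the step from $x_0$ to $y$ and then following the $\delta$-path gives a path $\Gamma\subset\cS_{\delta/2}$ from $y$ to $x_g$.
Choose a maximal family of points $y_j\in\Gamma$, with $y_0=y$, such that the sets $U_j=\cN_\epsilon(y_j)$ are pairwise disjoint.
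These sets lie in $\cS_{\delta/4}$ and have $\mu(U_j)\approx1$.

We claim that their number is $\lesssim\bar L$.
For $k=1$ this is Lem.~\ref{lem:volume}(c).
For $k\ge2$, group them by the dyadic $a$ with $a/2<r(y_j)\le a$.
On the sets of one group, $\mu(x)\lesssim a^{-k}\sqrt{\Delta_x(0)}$.
Their angles lie in the $a$-neighborhood of the projection of $\Gamma$, which has volume at most $C(1+\Theta)a^{k-1}$.
By Lem.~\ref{lem:volume}(a), the group has $\lesssim(1+\Theta)\Lambda^m/a$ members.
By Lem.~\ref{lem:volume}(b), only $a\gtrsim\delta$ occurs, and summing proves the claim.

The open sets $V_j=\cN_{K^2\epsilon}(y_j)$ cover $\Gamma$.
Indeed, for $x\in\Gamma$, maximality gives a point $z$ in $\cN_\epsilon(x)\cap U_j$ for some $j$.
By Lem.~\ref{lem:double}(b), both $x$ and $y_j$ lie in $\cN_{K\epsilon}(z)$, and by the same lemma $x\in V_j$.

Since $\Gamma$ is connected, we can relabel so that $V_0,\dots,V_L$ are distinct members of the cover, $x_g\in V_L$, and $V_j\cap V_{j+1}$ contains a point $z_j\in\Gamma$ for each $j<L$.
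Here $L\lesssim\bar L$.
Lem.~\ref{lem:double}(b) now gives
\begin{equation}\label{eq:chain}
U_j\cup U_{j+1}\subset\cN_{\sigma/K}(z_j),\qquad U_L\subset V_L\subset\cG .
\end{equation}

\subsubsection{Resistance}
Let $\psi$ be bounded and vanish on $\cG$.
Let $\psi_j$ be its $\mu$-average on $U_j$, so that $\psi_L=0$.
The function $w$ is increasing, and $w(\delta/2)\approx w(\delta)$.
Jensen's inequality, \eqref{eq:flux} and~\eqref{eq:chain} give
\[
(\psi_j-\psi_{j+1})^2\lesssim\frac1{w(\delta)}\iint_{U_j\times U_{j+1}}\!\!\!F\,(\psi(x)-\psi(x'))^2 .
\]
The domains of integration are disjoint.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:resist}
\psi_0^2\lesssim\frac{\bar L}{w(\delta)}\,\mathcal{E}(\psi).
\end{equation}
This bounds the average of $\psi$ on $\cN_\epsilon(y)$ for every $y\in\cN_\sigma(x_0)$.

\subsubsection{Hitting time}
The last step starts in $\cS_{\delta/2}$, by Lem.~\ref{lem:step}(b), so it takes time $\lesssim1/w(\delta)$.
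We may therefore assume $x_0\notin\cG$.
By~\eqref{eq:minor}, a round at $x_0$ moves the robot with probability $\gtrsim1$.
The expected time to complete the first move is thus $\lesssim g(x_0)\lesssim1/w(\delta)$.

Let $f$ be the density, with respect to $\pi\,dx$, of the state after that move, set to zero on $\cG$.
It vanishes outside $\cN_\sigma(x_0)$ and satisfies $\langle f,1\rangle\le1$.
By~\eqref{eq:q}, $f\lesssim1/w(\delta)$.

Let $\mathsf{P}_0=1_{\cG^c}\mathsf{P}1_{\cG^c}$.
For $0<b<1$, define
\[
\psi=\sum_{j\ge0}b^j\,\mathsf{P}_0^jf,\qquad S=\sup\psi<\infty .
\]
Then $\psi\ge0$, $\psi=0$ on $\cG$, and $\psi=f+b\mathsf{P}\psi$ off $\cG$.
Since $\langle\psi,\mathsf{P}\psi\rangle\ge0$,
\begin{equation}\label{eq:energy}
\mathcal{E}(\psi)\le\langle\psi,\psi-b\mathsf{P}\psi\rangle=\langle\psi,f\rangle\le S .
\end{equation}

Suppose that $S>0$, and pick $y$ with $\psi(y)>\max\{bS,S-1\}$.
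Then $f(y)>0$, so $y\in\cN_\sigma(x_0)$.
Moreover,
\[
\mathsf{P}(S-\psi)(y)\le1+f(y)\lesssim1/w(\delta).
\]
Since $S-\psi\ge0$, \eqref{eq:minor} shows that the average $\psi_0$ of $\psi$ on $\cN_\epsilon(y)$ satisfies $S-\psi_0\lesssim1/w(\delta)$.
If $\psi_0<S/2$, this gives $S\lesssim1/w(\delta)$.
Otherwise \eqref{eq:resist} and~\eqref{eq:energy} give $S^2\lesssim S\bar L/w(\delta)$.
In all cases $S\lesssim\bar L/w(\delta)$, uniformly in $b$.

Finally, $\mathsf{P}_0$ is self-adjoint and preserves non-negativity, so by~\eqref{eq:mass},
\[
\sum_{j\ge0}b^j\langle f,\mathsf{P}_0^jg\rangle=\langle\psi,g\rangle\le S\int_\cS g\,\pi\,dx\lesssim\frac{\bar L}{w(\delta)} .
\]
As $b\uparrow1$, the left side increases to the expected sum of $g$ over all rounds after the first move and before the chain enters $\cG$.
This bounds the remaining part of $\E[T]$, which proves Lem.~\ref{lem:hit} and Thm.~\ref{thm:main}. \qed

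\end{document}
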